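# A Sharp Threshold for Hiding Raw Features in Graph Federated Learning on High-Dimensional Block Models

Claude

*Autonomous unpublished manuscript*

## Abstract

In Graph Federated Learning (GFL), each client is a node of a graph and uploads hidden representations in the hope of keeping its raw features secret. We determine how much of those features must nevertheless be disclosed to a server that sees every message. The setting is the two-community contextual stochastic block model with $N$ clients, $o(N)$ known labels and feature dimension $p\gg N$. A protocol has leakage at most $\beta$ if the server, allowed $e^{o(p)}$ guesses per client, recovers at most a fraction $\beta+o(1)$ of the feature variance of almost every client. Let $\lambda^2$ and $\kappa$ be the signal-to-noise ratios of the graph and the features. We prove that labels can be recovered better than chance at leakage $\beta\in(0,1]$ if

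$$\lambda^2+\beta(2-\beta)\kappa>1,$$

and cannot be if the reverse strict inequality holds. The converse allows arbitrary messages and any number of rounds. A two-round form of hidden representation sharing attains the threshold. We also obtain the exact communication threshold. For $p$ proportional to $N$, we show that positive leakage is necessary whenever $\lambda^2<1$. All results are information-theoretic.

## 1 Introduction

Learning on a graph benefits from combining the data of different nodes, whereas federated learning aims to keep each client's data to itself. Wu et al. [1] identified this conflict in systems whose clients are the nodes, and proposed sharing hidden representations and their gradients. They argue that neighborhood aggregation stops other clients from recovering raw features. Against an unreliable server they suggest adding noise, and they leave a quantitative treatment of privacy open.

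An analysis of one algorithm cannot tell whether the conflict has been resolved. If that algorithm leaks, a better encoder or a longer interaction might not. The underlying question therefore concerns all protocols: **How much of the raw features must the server be able to recover in order to learn on the graph, and can hidden representation sharing achieve this minimum?**

**Contributions.** We answer this question for high-dimensional features in the contextual stochastic block model (cSBM), which generates the synthetic data of [1]. When $p/N\to\infty$, limiting the leakage to $\beta$ moves the recovery threshold exactly as if the feature signal were multiplied by $1-(1-\beta)^2$.

The reason is that the labels are encoded in inner products between clients. The part of an inner product that pairs two undisclosed residuals stays unknown, and every other part can be computed cheaply. The difficulty is to prove this for arbitrary adaptive messages, at the exponential precision that a sharp threshold requires. For a server that sees all messages, with $o(N)$ known labels, our results are:

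- For $p/N\to\infty$, a sharp converse for all interactive protocols. Any protocol that learns below the threshold exposes a constant fraction of its clients to an attack with $e^{o(p)}$ guesses (Theorem 4.1).
- In the same regime, a matching two-round hidden representation protocol (Theorem 4.2).
- In the same regime, the sharp threshold $\lambda^2+(1-2^{-4R})\kappa=1$ when each client sends $R$ bits per feature (Corollary 4.3).
- For $p$ proportional to $N$ and $\lambda^2<1$, a proof that learning requires positive leakage (Theorem 4.4). We do not determine the exact threshold in this regime.

## 2 Related Works

**Privacy in Federated Graph Learning.** Shared gradients can reveal training data [2]. Locally private graph networks [3] perturb the features, and Guo et al. [4] analyze convergence and metric differential privacy for noisy embedding exchange. Like [1], these works study particular algorithms. We measure privacy by reconstruction, in the spirit of [5], using the zero-rate case of the list-distortion criterion of Schieler and Cuff [6].

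**Contextual Block Models.** Deshpande et al. [7] introduced the cSBM and predicted the centralized threshold $\lambda^2+\kappa=1$ for $p$ proportional to $N$. Lu and Sen [8] proved it, and [9] treats multi-layer models. These results give the estimator all the features. Our decoder borrows self-avoiding walks and validation on held-out data from this literature [10, 11]. Our converse builds on the second moment method for non-recovery [12].

**Limits of Interactive Protocols.** Conditional independence given a transcript underlies lower bounds for inner products [13, 14] and for distributed estimation [15, 16, 17]. These bounds do not identify exact constants. Hadar et al. [18] obtain an exact constant for estimating one correlation between two parties. Ghazi et al. [19] use a second round of inner products to estimate quadratic forms privately, as our protocol does. We know of no earlier sharp recovery threshold for interactive protocols in the cSBM under a reconstruction or communication constraint.

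**Notations.** We write $[N]=\{1,\dots,N\}$. The symbol $\|\cdot\|$ denotes the Euclidean or operator norm, and $\|\cdot\|_F$ the Frobenius norm. Matrices carry the trace inner product. A random vector $\xi$ is *$K$-sub-Gaussian* if $\mathbb Ee^{\langle u,\xi\rangle}\le e^{K\|u\|^2/2}$ for all $u$, which implies that it is centered. Limits are taken as $N\to\infty$.

## 3 Graph Federated Learning with Bounded Leakage

### 3.1 Preliminaries

**Data.** The labels $y\in\{\pm1\}^N$ are uniform. Given $y$, the entries $A_{ij}$, $i<j$, of the adjacency matrix are independent, with

$$\mathbb P(A_{ij}=1\mid y)=\frac{d+\lambda\sqrt d\,y_iy_j}{N}.$$

Client $i$ holds the feature vector

$$x_i=y_i\theta+z_i\in\mathbb R^p,\qquad \theta\sim\mathcal N\Big(0,\frac{\mu}{N}I_p\Big),\qquad z_i\sim\mathcal N(0,I_p).$$

The vectors $\theta,z_1,\dots,z_N$ are independent of each other and of $(y,A)$. This is the model of [7] with the features multiplied by $\sqrt p$. We set $\kappa=\mu^2p/N$. The *public data* $O$ consist of $A$ and the labels of a fixed, possibly empty, set of $o(N)$ clients. All other labels are latent.

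**Protocols.** At each step the server selects a client. That client sends an arbitrary message depending on its features, its private coins and the transcript so far. The transcript $T$ contains $O$, the server's coins and all messages. There may be any finite number of steps.

The server outputs $\hat y(T)\in\mathbb R^N$ with $\|\hat y\|^2\le N$, and its accuracy is

$$\mathrm{Acc}=\mathbb E\langle\hat y,y\rangle^2/N^2 .$$

*Weak recovery* means $\liminf\mathrm{Acc}>0$. Clipping and random rounding turn such an output into signs that also achieve weak recovery.

### 3.2 Problem Formulation

A *list attack* maps $T$ to sets $\mathcal L_1,\dots,\mathcal L_N\subset\mathbb R^p$, each of size $e^{o(p)}$. It *$b$-exposes* client $i$ if

$$\min_{v\in\mathcal L_i}\|x_i-v\|^2<(1-b)p .$$

A sequence of protocols has *leakage at most $\beta$* if, for every $b>\beta$ and every list attack, the expected fraction of $b$-exposed clients tends to zero. Silence has leakage $0$, and every protocol has leakage at most $1$. We ask for which $\beta$ weak recovery is possible.

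**Remark 1.** A list attack models a server that later learns $o(p)$ further bits about a client. A single guess would be too fragile a criterion. For example, a client could split its vector into $\sqrt p$ blocks and publish each block multiplied by a secret sign. No single guess would approximate the vector, although all of it has been published up to $\sqrt p$ bits.

### 3.3 Hidden Representation Sharing Procedure

The procedure has constants $\beta\in(0,1]$, $\epsilon,\eta\in(0,1)$ and $h\in\mathbb N$. Split the coordinates into a training block of size $p_1=p-p_2$ and a validation block of size $p_2=\lfloor\epsilon p\rfloor$. Write $\langle\cdot,\cdot\rangle_s$ for the inner product on block $s\in\{1,2\}$.

**(1) Uploading Noisy Features.** Client $i$ sends $\tilde x_i=\sqrt\beta\,x_i+\sqrt{1-\beta}\,\zeta_i$, with private noise $\zeta_i\sim\mathcal N(0,I_p)$. This is a noisy gradient of a linear encoder.

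**(2) Uploading Hidden Representations.** The server broadcasts the vectors $\tilde x_j$ as encoder weights. Client $i$ returns $\langle\tilde x_j,x_i\rangle_s$ for all $j\ne i$ and $s\in\{1,2\}$.

**(3) Aggregating.** For $i\ne j$ the server computes

$$W^s_{ij}=\sqrt\beta\big(\langle x_i,\tilde x_j\rangle_s+\langle\tilde x_i,x_j\rangle_s\big)-\beta\langle\tilde x_i,\tilde x_j\rangle_s,\qquad Y_{ij}=\frac{\lambda}{\sqrt d}\Big(A_{ij}-\frac dN\Big)+\frac\mu NW^1_{ij}.$$

**(4) Propagating.** Let $I=[\lfloor\eta N\rfloor]$. For each $\omega\in\{\pm1\}^I$, it forms

$$v_i(\omega)=\sum Y_{i_0i_1}\cdots Y_{i_{h-1}i_h}\,\omega_{i_h},$$

where the sum runs over distinct $i_0,\dots,i_h$ with $i_0=i$ and $i_h\in I$.

**(5) Selecting.** Among the unit vectors $u=v(\omega)/\|v(\omega)\|$, it chooses one maximizing $\sum_{i\ne j}u_iu_jW^2_{ij}$, and outputs $\hat y=\sqrt N\,u$.

## 4 Theoretical Analysis

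### 4.1 Assumptions

**Assumption 1.** (Sparse Graph) The parameters $d>0$ and $|\lambda|\le\sqrt d$ are fixed.

**Assumption 2.** (High Dimension) $p/N\to\infty$, and $\kappa=\mu^2p/N>0$ is fixed.

**Assumption 3.** (Proportional Dimension) $N/p\to\gamma\in(0,\infty)$, and $\mu>0$ is fixed.

**Interpretation of Assumptions.** Assumptions 2 and 3 are alternatives. Assumption 2 allows $p/N$ to grow arbitrarily slowly, and it implies $\mu\to0$. It describes systems with many more features than clients. For comparison, the Cora subgraphs in [1] have 300 nodes and 1433 features.

### 4.2 Threshold Analysis

**Theorem 4.1.** *Suppose Assumptions 1 and 2 hold. Let $b\in[0,1]$ satisfy $\Delta:=1-\lambda^2-b(2-b)\kappa>0$. For every sequence of protocols there is a list attack for which*

$$\mathbb E[\text{fraction of }b\text{-exposed clients}]\ \ge\ \frac{\Delta}{2\kappa}\,\mathrm{Acc}^2-o(1).$$

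*In particular, if the leakage is at most $\beta\in[0,1]$ and $\lambda^2+\beta(2-\beta)\kappa<1$, then $\mathrm{Acc}\to0$.*

*Proof.* See Appendix A.3.

**Theorem 4.2.** *Suppose Assumptions 1 and 2 hold, and let $\beta\in(0,1]$. The procedure of §3.3 has leakage at most $\beta$. If $\rho:=\lambda^2+\beta(2-\beta)\kappa>1$, then for suitable constants $\epsilon,\eta,h$ it achieves*

$$\liminf\mathrm{Acc}\ge\frac{\rho-1}{2\rho}.$$

*Proof.* See Appendix A.4.

**Corollary 4.3.** *Suppose Assumptions 1 and 2 hold, and each client may send at most $Rp$ bits in total, where $R>0$ is fixed. Weak recovery is possible if $\lambda^2+(1-2^{-4R})\kappa>1$, and impossible if $\lambda^2+(1-2^{-4R})\kappa<1$.*

*Proof.* See Appendix A.5.

**Theorem 4.4.** *Suppose Assumptions 1 and 3 hold and $\lambda^2<1$. Every sequence of protocols with leakage at most $\beta\in[0,1)$ satisfies*

$$\limsup\mathrm{Acc}^2\le\frac{4\mu\sqrt{(1+\mu)\beta}}{\gamma(1-\lambda^2)}.$$

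*Proof.* See Appendix A.6.

**Remark 2.** Under Assumptions 1 and 2, suppose $\lambda^2<1<\lambda^2+\kappa$. Pooling the features then permits learning, and the graph alone does not. The critical leakage is

$$\beta^*=1-\sqrt{1-(1-\lambda^2)/\kappa}.$$

Publishing perturbed or partial features produces another centralized cSBM, whose threshold is the case $\beta=1$ of our theorems. This gives the following comparison at leakage $\beta$.

| What the clients share | Recovery threshold |
|---|---|
| Only the noisy features $\tilde x_i$ | $\lambda^2+\beta^2\kappa=1$ |
| The first $\beta p$ raw coordinates | $\lambda^2+\beta\kappa=1$ |
| Noisy features, then hidden representations (optimal) | $\lambda^2+\beta(2-\beta)\kappa=1$ |

## 5 Conclusion

In the high-dimensional cSBM, the conflict between learning on a graph and hiding features from the server has an exact boundary, and two rounds of hidden representation sharing reach it.

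Neither our decoder nor our attack is computationally efficient. The converse relies on the server seeing every message, so it does not cover secure aggregation or computational secrecy. The exact threshold under Assumption 3, and the best accuracy above the threshold, remain open.

## Appendix A: Proofs of Main Results

### A.1 Basic Facts

For two labelings, put $\sigma_i=y_iy_i'$ and $q=q(y,y')=\langle y,y'\rangle^2/(2N)$. The symbols $\mathbb E_y$ and $\mathbb E_{y,y'}$ denote averages over independent uniform labelings.

**(F1)** The kernels $\sigma_i\sigma_j$ and $q$ are positive semidefinite (PSD) in $(y,y')$. By the Schur product theorem, products of PSD kernels are PSD, and $e^k-1$ is PSD whenever $k$ is.

**(F2)** $\mathbb E_{y,y'}e^q\le N+1$, because each value $k$ of $\langle y,y'\rangle$ has probability at most $e^{-k^2/2N}$.

**(F3)** Let $y,y'$ be independent posterior samples given data that determine $\hat y$. Then $\mathbb Eq\ge\frac N2\mathrm{Acc}^2$. Indeed, if $C$ is the posterior mean of $yy^\top$, then $\hat y^\top C\hat y\le N\|C\|_F$ and $\mathbb E\|C\|_F^2=2N\,\mathbb Eq$.

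**(F4)** Data processing gives $P(E)\le(D(P\|P_0)+\log2)/\log(1/P_0(E))$, where $D$ is relative entropy.

**(F5)** If $\xi$ is $K$-sub-Gaussian and $0\preceq C\preceq I$, then $\mathbb Ee^{\xi^\top C\xi/4K}\le e^{\operatorname{tr}C/2}$. As in [23], take an independent $g\sim\mathcal N(0,C/2K)$. The left side equals $\mathbb Ee^{\langle g,\xi\rangle}$, which is at most $\mathbb Ee^{K\|g\|^2/2}=\det(I-C/2)^{-1/2}\le e^{\operatorname{tr}C/2}$.

### A.2 The Reference Measure and the Attack

Let $P$ be the true law and $X$ the matrix with rows $x_i$. Set $a=\mu/(N(1+\mu))$ under Assumption 2, and $a=0$ under Assumption 3. Under Assumption 2,

$$aN\to0,\qquad a^2Np\le\kappa,\qquad a^2Np\to\kappa. \tag{1}$$

Define a reference law $P_0$, with expectation $\mathbb E_0$, under which the following are independent:

- an Erdős–Rényi graph with edge probability $d/N$;
- uniform public labels;
- features $x_i\sim\mathcal N(0,(1-a)^{-1}I_p)$.

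The same protocol is run under both laws. Let $\ell_y$ be the density of $P(O,X\mid y)$ relative to $P_0$, and let $\ell_y^O$ be its factor for $O$. The next two lemmas are proved in Appendix B.

**Lemma A.1.** *Uniformly in $y,y'$, we have $\mathbb E_0\ell^O_y\ell^O_{y'}\le e^{\lambda^2q+o(N)}$. Under Assumption 2, also $\mathbb E_0\ell_y\ell_{y'}\le e^{(\lambda^2+\kappa)q+o(N)}$. In both regimes, $D(P\|P_0)=O(N)$.*

**Lemma A.2.** *Let $K\ge1$ and $w=e^{-4p/K}$. Every probability measure on $\{\|x\|^2\le2p\}$ can be written as $\sum_{l\ge0}w(1-w)^l\nu_l$, where each $\nu_l$ is a probability measure that is $K$-sub-Gaussian after centering.*

Lemma A.2 is an elementary relative of the decompositions in [20, 21].

Under $P_0$, the features are independent given $T$. To see this, note that the clients' pairs of features and coins start out independent. Each message conditions only its sender's pair.

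**The attack.** Let $\mathcal B=\{\|x\|^2\le p+p^{3/4}\}$. Apply Lemma A.2 to the $P_0$-law of $x_i$ given $T$ and $x_i\in\mathcal B$. The list $\mathcal L_i$ consists of the means of the first $\lceil p^2/w\rceil$ components. Its size is $e^{o(p)}$ whenever $K\to\infty$.

**The extended transcript.** For the analysis, append a hint $l_i$ for each client. If $x_i\in\mathcal B$, draw $l_i$ from the conditional law of the mixture index given $(T,x_i)$, independently across clients. Otherwise set $l_i=x_i$. Write $T'=(T,l_1,\dots,l_N)$.

We use the same rule under $P$ and $P_0$, so the likelihood ratio remains $\ell_y$. Put

$$m_i=\mathbb E_0[x_i\mid T'],\qquad \xi_i=x_i-m_i .$$

Under $P_0(\cdot\mid T')$, the residuals $\xi_i$ are independent and $K$-sub-Gaussian, and $\|\xi_i\|^2\le8p$.

The $P_0$-probability that some mixture index falls outside its list is at most $Ne^{-p^2}$. Also $P(x_i\notin\mathcal B)\le e^{-\Omega(\sqrt p)}$, by a chi-square bound. Hence (F4) gives

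$$P(m_i\in\mathcal L_i\text{ for all }i)\to1. \tag{2}$$

### A.3 Proof of Theorem 4.1

Put $r=1-b$ and fix $K\ge1$. Error terms may depend on $K$, but are uniform over protocols. We need two further technical lemmas, proved in Appendix B.

**Lemma A.3.** *There is a sequence $\delta_p\to0$, depending only on $K$, with the following property. If $\xi\in\mathbb R^p$ is $K$-sub-Gaussian and $\|\xi\|^2\le8p$, there is a PSD matrix-valued function $M(\xi)$ such that:*

*(i) $\|M(\xi)\|_F\le6K\sqrt p$;*

*(ii) $\operatorname{tr}M(\xi)\ge rp$ whenever $\|\xi\|^2\ge rp$;*

*(iii) $\|\mathbb E[\phi(\xi)(\xi\xi^\top-M(\xi))]\|_F\le\delta_p\sqrt p$ for every measurable $\phi$ with values in $[0,1]$.*

**Lemma A.4.** *Suppose Assumption 2 holds. Let $\xi_1,\dots,\xi_N$ be independent vectors as in Lemma A.3, with associated functions $M_i$, and put $v_{ij}=\langle M_i(\xi_i),M_j(\xi_j)\rangle$. Let $J=yy^\top$ or $J=yy^\top+y'y'^\top$. Let $f=\sum_i(\langle u_i,\xi_i\rangle+g_i(\xi_i))$, where $\|u_i\|$ and $\sup|g_i|$ are bounded by a fixed constant. Then, uniformly in these choices,*

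$$\log\mathbb E\exp\Big(f+a\sum_{i<j}J_{ij}\langle\xi_i,\xi_j\rangle\Big)=\log\mathbb E\exp\Big(f+\frac{a^2}2\sum_{i<j}J_{ij}^2v_{ij}\Big)+o(N).$$

**Remark 3.** Lemma A.4 says that, on the exponential scale, the residual inner products behave like independent Gaussians with variances $v_{ij}$. These variances form a Gram matrix. That fact yields a bound valid for every transcript, however adaptively it was produced.

**Main proof of Theorem 4.1.** Let $n$ be the number of clients with $\|\xi_i\|^2<rp$. Define

$$L_y=\mathbb E_0[\ell_y\mid T'],\qquad L=\mathbb E_yL_y,\qquad L_y^*=\mathbb E_0[\ell_ye^{-\kappa n/2}\mid T'],$$

$$\mathcal S=\mathbb E_{y,y'}\Big[\mathbb E_0[\ell_y\ell_{y'}\mid T']\,e^{(\Delta-\kappa r^2)q}\Big].$$

Since $\lambda^2+\kappa+\Delta-\kappa r^2=1$, Lemma A.1 and (F2) give

$$\mathbb E_0\mathcal S\le e^{o(N)}. \tag{3}$$

*Step 1: a typical event.* Let $m$ be the matrix with rows $m_i$. Jensen's inequality and the Gaussian tail bound for $\|X\|$ give

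$$\mathbb E_0e^{\|m\|^2/8}\le\mathbb E_0e^{\|X\|^2/8}\le e^{O(p)}.$$

For a large constant $C$, the event $\mathcal E=\{\|m\|\le C\sqrt p\}$ therefore has $P_0(\mathcal E^c)\le e^{-p}$. By (F4) and $N=o(p)$, we get $P(\mathcal E)\to1$.

In Steps 2 and 3, fix $T'\in\mathcal E$ and write $\mathbb E_\xi=\mathbb E_0[\,\cdot\mid T']$. By formula (7) in Appendix B.1,

$$\ell_y=c_y\exp\Big(f_y+a\sum_{i<j}y_iy_j\langle\xi_i,\xi_j\rangle\Big),\qquad f_y=\sum_i\Big\langle ay_i\sum_{j\ne i}y_jm_j,\ \xi_i\Big\rangle,$$

where $c_y\ge0$ depends only on $(y,T')$. The coefficient vectors in $f_y$ have norm at most $a\sqrt N\|m\|\le C\sqrt\kappa$, so Lemma A.4 applies.

*Step 2: the undisclosed signal.* Set $t_i=rp/\operatorname{tr}M_i(\xi_i)$ if $r>0$ and $\|\xi_i\|^2\ge rp$, and set $t_i=0$ otherwise. Then $t_i\in[0,1]$. Since $v_{ij}\ge0$, the kernel

$$k_\xi(y,y')=a^2\sum_{i<j}(1-t_it_j)v_{ij}\sigma_i\sigma_j$$

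is PSD. For the complementary sum, use Lemma A.3(i), the inequality $\|M\|_F^2\ge(\operatorname{tr}M)^2/p$, and (1):

$$\begin{aligned}
a^2\sum_{i<j}t_it_jv_{ij}\sigma_i\sigma_j
&=\frac{a^2}2\Big\|\sum_i\sigma_it_iM_i(\xi_i)\Big\|_F^2-O(1)\\
&\ge\frac{a^2pr^2}2\Big(\sum_{i:\,\|\xi_i\|^2\ge rp}\sigma_i\Big)^2-O(1)\\
&\ge\frac{a^2pr^2}{2}\big(\langle y,y'\rangle^2-2Nn\big)-O(1)\\
&\ge\kappa r^2q-\kappa n-o(N).
\end{aligned} \tag{4}$$

*Step 3: removing that signal from the second moment.* Put

$$F_y(\xi)=c_y\exp\Big(f_y+\frac{a^2}2\sum_{i<j}v_{ij}-\frac{\kappa n}2\Big).$$

The penalty $\kappa n/2$ is a sum of bounded functions of single residuals. Lemma A.4 with $J=yy^\top$ therefore gives $L_y^*\le e^{o(N)}\mathbb E_\xi F_y$.

Next take $J=yy^\top+y'y'^\top$, for which $J_{ij}^2=2+2\sigma_i\sigma_j$. Lemma A.4 and (4) give

$$\mathbb E_\xi[\ell_y\ell_{y'}]\ge e^{\kappa r^2q-o(N)}\,\mathbb E_\xi\big[F_yF_{y'}e^{k_\xi}\big].$$

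Consequently

$$\begin{aligned}
e^{o(N)}\mathcal S
&\ge\mathbb E_\xi\mathbb E_{y,y'}\big[F_yF_{y'}e^{k_\xi+\Delta q}\big]\\
&\ge\mathbb E_\xi\mathbb E_{y,y'}\big[F_yF_{y'}e^{\Delta q}\big]\\
&\ge\mathbb E_{y,y'}\big[(\mathbb E_\xi F_y)(\mathbb E_\xi F_{y'})e^{\Delta q}\big]\\
&\ge e^{-o(N)}\,\mathbb E_{y,y'}\big[L_y^*L_{y'}^*e^{\Delta q}\big].
\end{aligned} \tag{5}$$

The second inequality holds because $(e^{k_\xi}-1)e^{\Delta q}$ is PSD, by (F1). The third is Jensen's inequality for the convex quadratic form with kernel $e^{\Delta q}$.

*Step 4: returning to the true law.* The posterior probability of $y$ given $T'$ is $2^{-N}L_y/L$. Moreover,

$$L_y^*/L_y=\mathbb E[e^{-\kappa n/2}\mid T',y]\ge e^{-\kappa\,\mathbb E[n\mid T',y]/2}.$$

Write the last average in (5) as $L^2$ times an average over two independent posterior samples, and apply Jensen's inequality. With $q$ now evaluated at those samples, we obtain on $\mathcal E$

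$$\Delta\,\mathbb E[q\mid T']\le\kappa\,\mathbb E[n\mid T']+\log(1+\mathcal S/L)+\log(1+1/L)+o(N).$$

The function $L$ is the density of $T'$ under $P$ relative to $P_0$. Thus $\mathbb E[\mathcal S/L]\le\mathbb E_0\mathcal S$ and $\mathbb E[1/L]\le1$. Take expectations, using (3), concavity of the logarithm, and $q\le N/2$ on $\mathcal E^c$. By (F3),

$$\frac{\Delta N}2\mathrm{Acc}^2\le\Delta\,\mathbb Eq\le\kappa\,\mathbb En+o(N).$$

By (2), with probability tending to one, all $n$ clients counted here are $b$-exposed. The bound holds for each fixed $K$, so it also holds when $K\to\infty$ slowly enough. The lists then have size $e^{o(p)}$.

For the last assertion, take $b$ slightly larger than $\beta$. If $\beta=1$, take $b=1$, at which no client can be exposed. ∎

### A.4 Proof of Theorem 4.2

Write $\bar\beta=\beta(2-\beta)$, and define the $2\times2$ matrix

$$B=e_1e_1^\top-cc^\top,\qquad c=\big(1-\beta,\,-\sqrt{\beta(1-\beta)}\big)^\top .$$

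Direct calculation gives $B_{11}=\operatorname{tr}B^2=\bar\beta$ and

$$W^s_{ij}=\sum_{k\in\text{block }s}(x_{ik},\zeta_{ik})\,B\,(x_{jk},\zeta_{jk})^\top. \tag{6}$$

Put $\rho_1=\lambda^2+(1-\epsilon)\bar\beta\kappa$. The following lemma is proved in Appendix B.5.

**Lemma A.5.** *For fixed $\epsilon,\eta,h$, the vector $v=v(y_I)$ satisfies, uniformly in $i$,*

$$\mathbb E[y_iv_i]\to\eta\rho_1^h,\qquad \mathbb E[v_i^2]\to\eta\rho_1^h+\eta^2\sum_{k=0}^{h-1}\rho_1^{2h-k}.$$

**Leakage.** The case $\beta=1$ is trivial. Otherwise, condition on $\theta$, $y$, $O$, $\tilde x_i$, and the features and noise of all other clients. Then $x_i$ is Gaussian with covariance $(1-\beta)I_p$.

The only further information in $T$ consists of at most $2N$ linear functionals of $x_i$ with known coefficients. After conditioning on these, the covariance is $1-\beta$ times a projection of rank at least $p-2N$. For $b>\beta$, any one guess $b$-exposes client $i$ with conditional probability at most

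$$\mathbb P\big((1-\beta)\chi^2_{p-2N}<(1-b)p\big)=e^{-\Omega(p)}.$$

A union bound covers $e^{o(p)}$ guesses.

**Accuracy.** Choose $\epsilon$, and then $\tau>0$, so that $\rho_1>1$ and

$$\frac{\rho_1-1}{2\rho_1-1}-\frac{2\tau}{\bar\beta}>\frac{\rho-1}{2\rho}.$$

Given $y$, the validation block is independent of the candidates. By (6), the score of a fixed unit vector $u$ has mean $\mu p_2\bar\beta(\langle u,y\rangle^2-1)/N$. Once $\mu\le1$, this score is a quadratic form in standard Gaussians whose matrix $C$ satisfies $\|C\|\le2$ and $\|C\|_F^2\le4p_2$.

The Hanson–Wright inequality [24] bounds the probability of a deviation $t$ by $2\exp(-c_0\min\{t^2/\|C\|_F^2,\,t/\|C\|\})$, with $c_0>0$ absolute. For large $N$, a deviation of $\tau\mu p_2$ thus has probability at most $2e^{-c_1\tau^2\epsilon\kappa N}$, with $c_1>0$ absolute.

Choose $\eta\in(0,1)$ with $\eta\log2<c_1\tau^2\epsilon\kappa$. With probability tending to one, no candidate has such a deviation. On that event, the selected candidate has $\langle u,y\rangle^2/N$ within $2\tau/\bar\beta$ of the best candidate.

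Finally, choose $h$ with $\eta\rho_1^h\ge1$. Cauchy–Schwarz and Lemma A.5 give

$$\mathbb E\frac{\langle v,y\rangle^2}{N\|v\|^2}\ge\frac{(\mathbb E\langle v,y\rangle)^2}{N\,\mathbb E\|v\|^2}\ge\frac1{1+\rho_1/(\rho_1-1)}-o(1)=\frac{\rho_1-1}{2\rho_1-1}-o(1).$$

Since $v/\|v\|$ is one of the candidates, the theorem follows. ∎

### A.5 Proof of Corollary 4.3

**Converse.** Condition on $\theta$, $y$, $O$, all coins, and the features of the clients other than $i$. The transcript is then determined by the bits that client $i$ sends. Over all possible transcripts, a list attack makes at most $2^{Rp}e^{o(p)}$ guesses for $x_i$.

With probability tending to one, $\|z_i\|^2\ge p-p^{3/4}$. On this set the Gaussian density is at most $(2\pi e)^{-p/2}e^{o(p)}$. A ball of squared radius $(1-b)p$ has volume at most $(2\pi e(1-b))^{p/2}$. The probability of $b$-exposure is therefore at most

$$o(1)+2^{Rp}(1-b)^{p/2}e^{o(p)}.$$

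So the leakage is at most $1-2^{-2R}$, and Theorem 4.1 applies.

**Achievability.** Choose $0<\beta<1-2^{-2R}$ with $\lambda^2+\bar\beta\kappa>1$. We simulate the first round by rejection sampling, as in [25]. The density of $\tilde x_i$ given $x_i$, relative to $\mathcal N(0,I_p)$, is

$$(1-\beta)^{-p/2}\exp\big((\|\tilde x_i\|^2-\|\zeta_i\|^2)/2\big).$$

For fixed $\delta>0$, it exceeds $\Lambda=(1-\beta)^{-p/2}e^{\delta p}$ with probability $e^{-\Omega(p)}$.

The server draws $\lceil p\Lambda\rceil$ standard Gaussian vectors for each client. The client accepts each with probability $\min\{1,\text{density}/\Lambda\}$ and sends the index of the first one accepted. This reproduces the first round up to total variation $Ne^{-\Omega(p)}$. For small $\delta$, it uses at most $R'p$ bits per client for some $R'<R$.

In the second round, round each number to a grid of spacing $\delta'\sqrt p$ with an independent uniform public shift. Let $\delta'\to0$ so slowly that $N\log(1/\delta')=o(p)$. By Gaussian tail bounds, with probability tending to one every client's second message has squared norm $O(Np)$. Counting grid points in that ball shows that $O(N\log(1/\delta'))=o(p)$ bits suffice. A client for which either encoding fails sends a default message.

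The rounding errors are independent, centered, independent of the data, and bounded by $\delta'\sqrt p$. In Lemma A.5, an error factor that appears once has mean zero, and one that appears twice has weight $o(1/N)$. The limits are therefore unchanged. By Hoeffding's inequality, with high probability the errors change all validation scores by $o(\mu p)$. Hence the accuracy proof of Theorem 4.2 applies. ∎

### A.6 Proof of Theorem 4.4

Use the construction of Appendix A.2 with $K=\log p$, and fix $b\in(\beta,1)$. Define

$$\chi_i(u)=\log\mathbb E_0[e^{\langle u,x_i\rangle}\mid T'],\qquad \Phi(\theta)=\sum_i\chi_i(y_i\theta).$$

Given $(O,\theta,y)$, the density of $T'$ relative to $P_0(\cdot\mid O)$ is $\exp(\Phi(\theta)-N\|\theta\|^2/2)$. Therefore

$$I(y;T'\mid O)\le\mathbb E\Phi(\theta)-\mu p/2 .$$

*Step 1: Fisher information.* This step follows the approach of [16]. Given $(T',\theta,y)$, the features are independent with means $\nabla\chi_i(y_i\theta)$.

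The convex function $\chi_i(u)-\langle u,m_i\rangle$ lies between $0$ and $K\|u\|^2/2$. Comparing its values at $u$ and $u+v$, with $\|v\|=\|u\|$, gives $\|\nabla\chi_i(u)-m_i\|\le2K\|u\|$.

Let $\bar z_i=\mathbb E[z_i\mid T',\theta,y]$. By Pythagoras, (2) and the leakage assumption,

$$\sum_i\mathbb E\|\bar z_i\|^2=Np-\sum_i\mathbb E\|x_i-\nabla\chi_i(y_i\theta)\|^2\le(b+o(1))Np .$$

Conditional independence also gives $\mathbb E[y_iy_j\langle\bar z_i,\bar z_j\rangle]=\mathbb E[y_iy_j\langle z_i,z_j\rangle]=0$ for $i\ne j$.

*Step 2: transportation.* The Gaussian transportation and logarithmic Sobolev inequalities [26] imply the following. A law with density $f$ relative to $\mathcal N(0,sI)$ has squared quadratic Wasserstein distance at most $s^2\,\mathbb E_f\|\nabla\log f\|^2$ from that Gaussian.

For the posterior of $\theta$ given $(T',y)$, we have $s=\mu/N$ and $\nabla\log f=\sum_iy_i\bar z_i$. We can thus couple $\theta$ with a prior sample $\theta'$, independent of $(T',y)$, so that

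$$\mathbb E\|\theta-\theta'\|^2\le(b+o(1))\mu^2p/N .$$

Jensen's inequality in $\theta'$, together with the choice of $\mathcal B$, gives

$$\mathbb E\Phi(\theta')\le\sum_i\mathbb E\log\mathbb E_0\big[e^{\mu\|x_i\|^2/2N}\mid T'\big]\le\mu p/2+o(N).$$

Also $\nabla\Phi(\theta)=\mathbb E[\sum_iy_ix_i\mid T',\theta,y]$, so $\mathbb E\|\nabla\Phi(\theta)\|^2\le Np(1+\mu)$. By convexity of $\Phi$ and Cauchy–Schwarz,

$$I(y;T'\mid O)\le\mathbb E\langle\nabla\Phi(\theta),\theta-\theta'\rangle+o(N)\le\mu p\sqrt{(1+\mu)b}+o(N).$$

*Step 3: overlap.* Put $L^O=\mathbb E_y\ell^O_y$ and $\mathcal S^O=\mathbb E_{y,y'}[\ell^O_y\ell^O_{y'}e^{(1-\lambda^2)q}]$. Apply the variational formula for relative entropy to two posterior samples given $T'$, taking as reference two posterior samples given $O$:

$$(1-\lambda^2)\,\mathbb Eq\le2I(y;T'\mid O)+\mathbb E\log\big(\mathcal S^O/(L^O)^2\big).$$

The last term is at most $\log\mathbb E_0\mathcal S^O\le o(N)$, by Jensen's inequality, Lemma A.1 and (F2). Apply (F3) and let $b\downarrow\beta$. ∎

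## Appendix B: Proofs of Technical Lemmas

### B.1 Proof of Lemma A.1

The graph contributes the factor

$$\prod_{i<j}\Big(1+\frac{\lambda^2\sigma_i\sigma_j}{N-d}\Big)\le e^{\lambda^2q+O(1)}$$

to the second moment. The public labels contribute at most $2^{o(N)}$.

Under Assumption 2, the columns of $X$ given $y$ are independent centered Gaussians with covariance $I+\frac\mu Nyy^\top$. Their precision matrix is $I-ayy^\top$, and under $P_0$ it is $(1-a)I$. Hence

$$\ell_y=\text{const}\cdot\ell^O_y\exp\Big(a\sum_{i<j}y_iy_j\langle x_i,x_j\rangle\Big). \tag{7}$$

Put $C=\frac a{1-a}(yy^\top-I)$, and define $C'$ from $y'$ in the same way. Both have Frobenius norm $O(\mu)$. Gaussian integration shows that the logarithm of the feature factor in $\mathbb E_0\ell_y\ell_{y'}$ equals

$$\frac p2\log\frac{\det(I-C)\det(I-C')}{\det(I-C-C')}=\frac p2\operatorname{tr}(CC')+O(p\mu^3)=\kappa q+o(N).$$

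Here we used (1) and $p\mu^3=\kappa N\mu$.

Under Assumption 2, it follows that $D(P\|P_0)\le\max_y\log\mathbb E_0\ell_y^2=O(N)$. Under Assumption 3, convexity over $(\theta,y)$ gives $D(P\|P_0)\le O(N)+\mu p/2=O(N)$. ∎

### B.2 Proof of Lemma A.2

Let $\nu$ be the given measure. The function

$$\psi(m)=\log\int e^{\langle m,x\rangle/K}\,d\nu(x)-\frac{\|m\|^2}{2K}$$

tends to $-\infty$ at infinity. Take its lexicographically least maximizer $m$, and let $d\nu_0\propto e^{\langle m,x\rangle/K}d\nu$.

Stationarity says that $\nu_0$ has mean $m$. The inequality $\psi(m+Ku)\le\psi(m)$ reads

$$\log\int e^{\langle u,x-m\rangle}\,d\nu_0(x)\le K\|u\|^2/2 .$$

Since $|\langle m,x\rangle|\le2p$ on the support, we have $w\nu_0\le\nu$. Repeat the construction with the probability measure $(\nu-w\nu_0)/(1-w)$. After $l$ steps the remaining mass is $(1-w)^l$, which tends to zero. ∎

### B.3 Proof of Lemma A.3

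We adapt the weak regularity argument of [22]. A PSD matrix $C$ with $\|C\|_F=1$ has $C\preceq I$ and $\operatorname{tr}C\le\sqrt p$. By (F5) and Jensen's inequality, every event $S$ of probability $\pi>0$ therefore satisfies

$$\|\mathbb E[\xi\xi^\top\mid S]\|_F\le2K\sqrt p+4K\log(1/\pi). \tag{8}$$

For a partition $\mathcal P$ of $\mathbb R^p$ into $k$ cells, put $M_{\mathcal P}=\mathbb E[\xi\xi^\top\mid\mathcal P]$. By (8) and $\pi\log^2(1/\pi)\le1$, its energy satisfies

$$\mathbb E\|M_{\mathcal P}\|_F^2\le8K^2p+32K^2k. \tag{9}$$

Fix $\delta>0$, and start with the partition according to whether $\|\xi\|^2\ge rp$. Suppose that (iii) fails for $M_{\mathcal P}$ with tolerance $\delta$. Writing $\phi$ as an average of indicators, we find an indicator for which it fails. Refine $\mathcal P$ by that set. By Pythagoras and Cauchy–Schwarz, the energy increases by at least $\delta^2p$.

After $j=\lceil9K^2/\delta^2\rceil$ refinements, the energy would be at least $9K^2p$ with at most $2^{j+1}$ cells. This contradicts (9) for large $p$, so the process stops earlier.

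Set $M=M_{\mathcal P}$ on cells of probability at least $e^{-\sqrt p}$, and $M=I_p$ on the others. Property (i) follows from (8), and (ii) from the initial partition. The modification changes the left side of (iii) by at most $2^{j+1}\cdot9p\,e^{-\sqrt p}=o(1)$. Since $\delta$ was arbitrary, the tolerance can be taken to tend to zero. ∎

### B.4 Proof of Lemma A.4

Put $c_{ij}=aJ_{ij}$. For $t\in[0,1]$ define

$$H_t=f+t\sum_{i<j}c_{ij}\langle\xi_i,\xi_j\rangle+\frac{1-t^2}2\sum_{i<j}c_{ij}^2v_{ij},\qquad Z_t=\mathbb Ee^{H_t}.$$

Let $G_t$ be the law with density $e^{H_t}/Z_t$. Then

$$\frac{d}{dt}\log Z_t=\sum_{i<j}\mathbb E_{G_t}\big[c_{ij}\langle\xi_i,\xi_j\rangle-tc_{ij}^2v_{ij}\big]. \tag{10}$$

It suffices to show that each summand is $o(1/N)$, uniformly. By (1) and Lemma A.3(i), we have $0\le c_{ij}^2v_{ij}=O(1/N)$.

*Step 1: bounded fields.* Let $U=\|\sum_iy_i\xi_i\|^2+\|\sum_iy_i'\xi_i\|^2$, taking $y'=y$ when $J=yy^\top$. Each of the two sums is $KN$-sub-Gaussian. By (F5) and Cauchy–Schwarz, $\mathbb Ee^{U/8KN}\le e^{p/2}$.

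Jensen's inequality gives $Z_t\ge e^{-O(N)}$. We also have $H_t\le f+aU/2+O(N)$ and $\mathbb Ee^{2f}\le e^{O(N)}$. Since $aN\to0$, another application of Cauchy–Schwarz yields

$$\mathbb E_{G_t}e^{U/32KN}\le e^{p/4+O(N)}.$$

Thus $G_t(U>64KNp)\le e^{-p}$ for large $N$.

Fix $i<j$ and condition on all the other residuals. Outside an event of $G_t$-probability at most $e^{-p}$, the two sums in $U$ with $i,j$ omitted have norm $O(\sqrt{Np})$. The integrand in (10) is $O(p)$, so the exceptional event contributes $o(1/N)$.

Outside that event, the conditional density of $(\xi_i,\xi_j)$, relative to their original product law, is proportional to

$$\phi_i(\xi_i)\,\phi_j(\xi_j)\exp\Big(tc_{ij}\langle\xi_i,\xi_j\rangle+\frac{1-t^2}2c_{ij}^2v_{ij}\Big).$$

Each $\phi$ is a probability density of the form $\exp(\langle u,\xi\rangle+O(1))$ with $\|u\|=O(1)$, because $a\sqrt{Np}\le\sqrt\kappa$. In particular, $\mathbb E\phi^4=O(1)$. Write $\tilde{\mathbb E}$ for expectation under the product density $\phi_i\phi_j$.

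*Step 2: expansion in one coupling.* Under the original law, $\langle\xi_i,\xi_j\rangle/\sqrt p$ is $8K$-sub-Gaussian. By Cauchy–Schwarz, it has bounded exponential moments under $\tilde{\mathbb E}$.

Since $c_{ij}\sqrt p=O(N^{-1/2})$, Taylor expansion shows that the conditional value of the summand in (10) is

$$c_{ij}\tilde{\mathbb E}\langle\xi_i,\xi_j\rangle+tc_{ij}^2\Big(\tilde{\mathbb E}\langle\xi_i,\xi_j\rangle^2-\big(\tilde{\mathbb E}\langle\xi_i,\xi_j\rangle\big)^2-\tilde{\mathbb E}v_{ij}\Big)+O(N^{-3/2}). \tag{11}$$

Now $\|\tilde{\mathbb E}\xi_i\|\le(K\,\mathbb E\phi_i^2)^{1/2}=O(1)$, and likewise for $j$. Hence $\tilde{\mathbb E}\langle\xi_i,\xi_j\rangle=O(1)$. The terms of (11) involving this mean are $O(a)=o(1/N)$.

*Step 3: the second moments agree.* Split $\phi_i=\min\{\phi_i,\tau\}+\psi$. Then $\mathbb E\psi^2\le\mathbb E\phi_i^4/\tau^2$. With $\xi_i'$ an independent copy of $\xi_i$,

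$$\|\mathbb E[\psi\,\xi_i\xi_i^\top]\|_F^2=\mathbb E\big[\psi(\xi_i)\psi(\xi_i')\langle\xi_i,\xi_i'\rangle^2\big]\le\mathbb E\psi^2\cdot\big(\mathbb E\langle\xi_i,\xi_i'\rangle^4\big)^{1/2}=O(p/\tau^2).$$

Lemma A.3(i) gives the same bound for $\|\mathbb E[\psi M_i]\|_F^2$. Apply Lemma A.3(iii) to the bounded part, and take $\tau=\delta_p^{-1/2}$:

$$\|\tilde{\mathbb E}\,\xi_i\xi_i^\top-\tilde{\mathbb E}M_i\|_F=O(\tau\delta_p+1/\tau)\sqrt p=o(\sqrt p).$$

The same holds for $j$. By independence under $\tilde{\mathbb E}$,

$$\tilde{\mathbb E}\langle\xi_i,\xi_j\rangle^2-\tilde{\mathbb E}v_{ij}=\langle\tilde{\mathbb E}\,\xi_i\xi_i^\top,\tilde{\mathbb E}\,\xi_j\xi_j^\top\rangle-\langle\tilde{\mathbb E}M_i,\tilde{\mathbb E}M_j\rangle=o(p).$$

Since $c_{ij}^2p=O(1/N)$, expression (11) is $o(1/N)$. Integrating (10) over $t$ completes the proof. ∎

### B.5 Proof of Lemma A.5

Expand $v_i^2$ as a sum over pairs of self-avoiding paths from $i$. Split each factor $Y_{jk}$ into its graph part and its feature part.

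Condition on $(\theta,y)$. The vectors $(x_j,\zeta_j)$ are then independent Gaussians with identity covariance and means $(y_j\theta,0)$. By (6) and Wick's formula, the half-edges of the feature factors at each vertex are either paired with each other or replaced by the mean. This splits the feature edges into closed and open trails.

Let $\theta_1$ be the training block of $\theta$. Each resulting term is a product of weights of the following pieces.

| Piece | Vertices | Weight |
|---|---|---|
| One graph factor on $jk$ | $2$ | $\lambda^2y_jy_k/N$ |
| Two graph factors on $jk$ | $2$ | $(\lambda^2+\lambda^3y_jy_k/\sqrt d+o(1))/N$ |
| Closed trail with $e\ge2$ edges | at most $e$ | $(\mu/N)^ep_1\operatorname{tr}B^e$ |
| Open trail from $j$ to $k$ with $e\ge1$ edges | at most $e+1$ | $y_jy_k(\mu/N)^e\lVert\theta_1\rVert^2(B^e)_{11}$ |

Averaging over $\theta$ replaces each factor $\|\theta_1\|^2$ by $\mu p_1/N$, up to an overall factor $1+o(1)$. Since $\mu^2p=\kappa N$, the last two weights are $O(\mu^{e-2}N^{-(e-1)})$ and $O(\mu^{e-1}N^{-e})$ respectively. In particular, a piece with $s$ vertices has weight $O(N^{-(s-1)})$.

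The union of the pieces is connected. Its number of vertices other than $i$ is therefore at most the sum of $s-1$ over the pieces. There are boundedly many patterns, because $h$ is fixed, and each contributes $O(1)$ after summing over its vertex labels.

Since $\mu\to0$, a pattern can have a nonzero limit only if every closed trail has two edges, every open trail has one edge, and the vertex bound is an equality. The pieces are then the distinct edges of a tree. So the two paths share their first $k$ edges, for some $0\le k\le h$, and are disjoint afterwards.

Up to $o(1/N)$, an unshared edge $jj'$ has total weight $\rho_1y_jy_{j'}/N$. A shared edge has total weight $(\rho_1+\lambda^3y_jy_{j'}/\sqrt d)/N$. The signs on the unshared edges cancel against the two endpoint labels. The products $y_jy_{j'}$ along the shared path are independent uniform signs, so the $\lambda^3$ terms average to zero.

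Each distinct endpoint must lie in $I$, which gives a factor $\eta$. The contribution is thus $\eta^2\rho_1^{2h-k}$ for $k<h$, and $\eta\rho_1^h$ for $k=h$. The same expansion for a single path gives $\mathbb E[y_iv_i]\to\eta\rho_1^h$. ∎
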